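# The Zero-Field SK-Model with a Small Fraction of Hot Spins: Exact Solution, Concentration and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen and van Mourik proposed that Parisi's solution describes a system in which a few spins are slower and hotter than the rest, and each time-scale is ergodic. We prove this for the Sherrington-Kirkpatrick model in zero field, with ergodicity understood as a property of the stationary measure. Fix any ambient temperature $T>0$ and any sufficiently small $\epsilon>0$. Divide $\epsilon N$ of the spins, chosen independently of the couplings, equally among the temperatures $LT/\ell$, $\ell=1,\dots,L-1$, where $L$ is large enough and independent of $N$. Then the cluster formula for the free energy is exact, and the overlap at each level concentrates on one value. The stationary measure is concentrated, also after conditioning on the slower levels: relative entropy $o(N)$ forces normalised Wasserstein distance $o(1)$. In this distance the measure is insensitive to small changes of the couplings, and it can be sampled to any fixed accuracy in $O(N^2)$ operations. As $\epsilon\to0$ the overlaps converge to Parisi's order parameter. At $\epsilon=0$, concentration and insensitivity both fail below the critical temperature.

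## 1. Introduction

Parisi's replica symmetry breaking (RSB) solution [1] of the Sherrington-Kirkpatrick (SK) model [2] is by now a theorem [3,4]. Its order parameter is unique [5], and Lopatto [6] has shown that in zero field it has a continuum of levels throughout the glassy phase. Its interpretation through time-scales [7] and effective temperatures [8] is much less well understood. Coolen and van Mourik [9] made this interpretation concrete. They split the spins into clusters, each hotter and infinitely slower than the next. They *assumed* that every level is ergodic, and recovered Parisi's scheme by letting the slow clusters become small. Rigorous work on related multi-bath models [10], in which couplings or fields are the slow variables, gives variational formulae that allow further RSB between the levels.

We show that the ergodicity assumption holds in zero field at every temperature, for an arbitrarily small fraction of slow spins, provided that the number of levels is large enough. The temperatures of the levels need no tuning. We also prove that all distributions of nearly optimal free energy are close to one another in Wasserstein distance. This gives concentration of measure, absence of chaos in that distance, and an efficient sampler.

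For the ordinary Gibbs measure at inverse temperature $\beta<1$, sampling is possible in Wasserstein distance [11,12] and in total variation [13], and there is a spectral gap [14]. For $\beta>1$ the Gibbs measure is chaotic in Wasserstein distance, and no algorithm that is stable under perturbation of the couplings can sample it [11, Theorems 2.5 and 2.6]. Message passing does reach the ground state energy [15,16], but those results do not identify the law of its output. Here we identify the output of such an algorithm with the multi-temperature equilibrium of [9].

Section 2 defines systems with several temperatures, and section 3 states the results for the SK-model. In section 4 we represent distributions by martingales. Section 5 bounds their free energy and proves that optimal ones coincide. In section 6 we construct an optimal martingale by message passing. These three sections assume a stability condition, which is verified in section 7. Section 8 discusses the resulting picture and what remains open.

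## 2. Systems with Several Temperatures

A *hierarchy* consists of numbers $0<m_1<\dots<m_L=1$ and positive fractions $\epsilon_1,\dots,\epsilon_L$ with sum one. The $N$ sites are split into deterministic clusters $I_\ell$ with $|I_\ell|/N\to\epsilon_\ell$. The spins $\vec\sigma_\ell$ of cluster $\ell$ have temperature $T/m_\ell$, and larger $\ell$ means faster spins.

Let $H(\sigma)$ be minus the energy divided by $T$. Each level equilibrates in the free energy of the faster ones [9]:

$$F_L=H,\qquad F_{\ell-1}=\frac1{m_\ell}\log\sum_{\vec\sigma_\ell}e^{m_\ell F_\ell},\qquad \mu(\sigma)=\prod_{\ell=1}^Le^{m_\ell(F_\ell-F_{\ell-1})}.$$

We write $F=F_0$. For a probability measure $\nu$ on $\{\pm1\}^N$, with Shannon entropies $S_\nu$, put

$$\mathcal V(\nu)=\nu(H)+\sum_\ell m_\ell^{-1}S_\nu(\vec\sigma_\ell\mid\vec\sigma_{<\ell}).$$

Since $H-F=\sum_\ell m_\ell^{-1}\log\mu(\vec\sigma_\ell\mid\vec\sigma_{<\ell})$, the chain rule for relative entropy gives

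$$\mathrm{KL}(\nu\|\mu)\le F-\mathcal V(\nu)\le m_1^{-1}\,\mathrm{KL}(\nu\|\mu).\tag{1}$$

Distances between measures are given by $d_W(\nu,\nu')^2=\inf N^{-1}\mathbb E|\sigma-\sigma'|^2$, where the infimum is over couplings.

## 3. The SK-model

Let $\beta=1/T$ and $H(x)=\frac\beta2\langle x,Jx\rangle$. The symmetric matrix $J$ has independent centred Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Given $0=q_0<q_1<\dots<q_L=1$, let $\zeta=m_\ell$ on $[q_{\ell-1},q_\ell)$ and $\zeta=1$ on $[1,\infty)$. With $Z$ standard Gaussian, define

$$\mathcal C_{m,t}\psi(y)=\frac1m\log\mathbb Ee^{m\psi(y+\beta\sqrt tZ)}-\frac{m\beta^2t}2,\qquad \varphi_k(y)=\frac1{m_k}\log2\cosh(m_ky).$$

For each subinterval of $[a,b]$ on which $\zeta$ is constant, take $\mathcal C_{m,t}$ with $m$ its value and $t$ its length. Let $\mathcal C_{[a,b]}$ be the composition of these operators, the earliest being outermost. Put $\phi_k(u,\cdot)=\mathcal C_{[u,q_{k-1}]}\varphi_k$ for $u\le q_{k-1}$, and $\phi_k(u,\cdot)=\varphi_k$ afterwards. Primes on $\phi_k$ denote derivatives in $y$. We have

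$$\partial_u\phi_k+\tfrac{\beta^2}2\big[\phi_k''-(\zeta\wedge m_k)(1-\phi_k'^2)\big]=0.\tag{2}$$

The cluster formula of [9], multiplied by $-\beta$ and with the clusters numbered from one, is

$$\mathcal P=\sum_k\epsilon_k\phi_k(0,0)+\frac{\beta^2}2\int_0^1\zeta(u)(1-u)\,du .$$

Let $dX^k_u=\beta^2(\zeta\wedge m_k)\phi_k'(u,X_u^k)\,du+\beta\,dW_u$, with $X^k_0=0$ and $W$ a Brownian motion. Set $\Gamma_k(u)=\mathbb E\,\phi_k'(u,X_u^k)^2$.

Up to a function of $u$, $m_k\phi_k(u,y/m_k)$ solves Parisi's equation at inverse temperature $m_k\beta$. Hence $|\phi_k'|<1$ and $0<\phi''_k\le1$, and each higher derivative is bounded in terms of $\beta$ alone [6, Proposition 2.1]. Itô's formula gives $\Gamma_k'=\beta^2\mathbb E\phi_k''^2>0$, and

$$1-\Gamma_k(u)\le\mathbb E\operatorname{sech}(m_kX^k_u)\le e^{-\beta^2m_k^2(u-1)/2}\qquad(u\ge1).\tag{3}$$

Finally, let

$$\Theta_\ell(a,t)=\sum_{k<\ell}\epsilon_k+\epsilon_\ell\Gamma_\ell(a+t)+\sum_{k>\ell}\epsilon_k\Gamma_k(a)-a .$$

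We call the hierarchy *stable* if the $q_\ell$ can be chosen so that, for every $\ell$,

$$\Theta_\ell(q_{\ell-1},0)=0,\qquad \partial_a\Theta_\ell(a,t)<0\quad\text{for }a\in[q_{\ell-1},q_\ell],\ t\ge0.\tag{4}$$

The first condition is the saddle-point equation. The second is a strict de Almeida-Thouless condition, imposed while cluster $\ell$ is gradually revealed.

For $0\le\ell<L$, let $\mu^\ell=\mu(\,\cdot\mid\vec\sigma_{\le\ell})$, so that $\mu^0=\mu$. Expectations are over $J$ and over $\vec\sigma_{\le\ell}$ drawn from $\mu$.

**Theorem 1.** *For every $\beta>0$ and every stable hierarchy, the following hold.*

*(a) $\mathbb EF/N\to\mathcal P$. For two independent samples $\sigma,\sigma'$ from $\mu^\ell$, $\langle\sigma,\sigma'\rangle/N\to q_\ell$ in probability.*

*(b) For $0\le\ell<L$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb E\sup\{d_W(\nu,\mu^\ell):\mathrm{KL}(\nu\|\mu^\ell)\le\delta N\}=0 .$$

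*(c) With the supremum taken over symmetric matrices $J'$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb E\sup_{\|J'-J\|\le\delta}d_W(\mu_{J'},\mu_J)=0 .$$

*(d) For every $\eta>0$ there is a randomised algorithm whose output law $\hat\mu_J$ on $\{\pm1\}^N$ satisfies $\limsup_N\mathbb E\,d_W(\hat\mu_J,\mu_J)\le\eta$. It uses a bounded number of multiplications by $J$ and of coordinatewise evaluations of fixed functions, hence $O(N^2)$ real operations.*

**Theorem 2.** *For every $\beta>0$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and $L\ge L_0(\beta,\epsilon)$, then the hierarchy*
$$m_\ell=\ell/L,\qquad\epsilon_1=\dots=\epsilon_{L-1}=\epsilon/(L-1),\qquad\epsilon_L=1-\epsilon$$
*is stable.*

Let $\mu^{\rm eq}=e^H/\mathcal Z$ be the ordinary Gibbs measure, and let $\zeta_\beta$ be the distribution function of its Parisi measure.

**Corollary 3.** *For a stable hierarchy with slow fraction $\epsilon=1-\epsilon_L$, we have $\limsup_N\mathbb E\,\mathrm{KL}(\mu\|\mu^{\rm eq})/N\le K(\beta)\sqrt\epsilon$. Along any sequence of stable hierarchies with $\epsilon\to0$, we have $\zeta\to\zeta_\beta$ in $L^1[0,1]$.*

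*Proof.* Put $F^\circ=F-\sum_{\ell<L}|I_\ell|m_\ell^{-1}\log2$. From $F=\mathcal V(\mu)$ we get
$$F^\circ\le\mu(H)+S_\mu(\sigma)=\log\mathcal Z-\mathrm{KL}(\mu\|\mu^{\rm eq}).$$
As a trial measure in (1), draw from $\mu^{\rm eq}$ and then replace the slow spins by uniform ones. This gives $F^\circ\ge\log\mathcal Z-(2\beta\|J\|+1)(\sqrt\epsilon+o(1))N$, which proves the first claim.

By (2), $|\phi_k(0,0)-m_k^{-1}\log2|\le\beta^2/2$. So by Theorem 1(a), $\lim\mathbb EF^\circ/N$ differs by $O(\epsilon)$ from Parisi's functional at $\zeta$. That functional is continuous on a compact set, has minimum $\lim\mathbb E\log\mathcal Z/N$, and has the unique minimiser $\zeta_\beta$ [3,4,5]. ∎

## 4. Localisation of the Clusters

In sections 4 to 6 the hierarchy is stable, and limits in $N$ may be taken along any subsequence.

### The clock and the single-site process

We reveal the clusters in order, using the overlap $u\in[0,1]$ as time. *Stage $\ell$* is the interval $[q_{\ell-1},q_\ell)$. On it we define $t_\ell(u)$ by $\Theta_\ell(u,t_\ell(u))=0$.

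By (3) and (4), $\Theta_\ell(q_\ell,\infty)=0$. Since $\partial_a\Theta_\ell<0<\partial_t\Theta_\ell$, the function $t_\ell$ is $C^1$ and increases from $0$ to $\infty$. We set $t_\ell=0$ before stage $\ell$, and $\tau_\ell(u)=u+t_\ell(u)$.

For independent scalar Brownian motions $W,B$ and $u<q_k$, let

$$d\xi^k_u=\beta^2\zeta(u)s^k_u\,d\tau_k(u)+\beta\,(dW_u+dB_{t_k(u)}),\qquad s_u^k=\phi'_k(u,\xi^k_u),\qquad\xi^k_0=0.\tag{5}$$

Then $\xi^k_u$ has the law of $X^k_{\tau_k(u)}$, and $ds_u^k=\beta\phi_k''\,(dW_u+dB_{t_k(u)})$. By (3) this martingale converges to some $s^k\in\{\pm1\}$ as $u\uparrow q_k$. We keep it constant afterwards. The definition of $t_\ell$ says that
$$\sum_k\epsilon_k\mathbb E(s^k_u)^2=u.$$

By (2) and Itô's formula, $\mathbb E[\phi_k-\xi^k\phi_k']$ has derivative $\beta^2\mathbb E[\frac\zeta2(1-\phi_k'^2)-\phi_k'']$ with respect to $\tau_k$. It tends to zero as $u\uparrow q_k$. We integrate, use $\phi_k''=m_k(1-\phi_k'^2)$ in stage $k$, and sum over $k$. With $e_k(u)=1-\mathbb E(s_u^k)^2$, this gives the first of the identities

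$$\mathcal P=\sum_k\epsilon_k\Big(\beta\,\mathbb E[s^kW_1]+\frac{\beta^2m_k}2\int e_k\,dt_k\Big),\qquad\mathbb E[s^kB_{t_k(u)}]=\beta m_k\int_0^ue_k\,dt_k.\tag{6}$$

The second follows from the formula for $ds_u^k$.

### Policies

A *policy* consists of a filtration $(\mathcal F_u)_{u\in[0,1]}$, Brownian motions $B^\ell$ in $\mathbb R^{I_\ell}$, and a random $\sigma\in\{\pm1\}^N$, such that:

- $J$ is $\mathcal F_0$-measurable;
- in stage $\ell$, $B^\ell_{t_\ell(u)}$ is adapted and its later increments are independent of $\mathcal F_u$;
- $\vec\sigma_\ell$ is $\mathcal F_{q_\ell}$-measurable.

We write $M_u=\mathbb E[\sigma\mid\mathcal F_u]$.

Let $\mathbb T$ be the set of dyadic subdivision points of the intervals $[q_{\ell-1},q_\ell]$. A *grid* is a finite set $0=u_0<u_1<\dots$ in $\mathbb T$ that contains every $q_\ell$. For a step $[u_j,u_{j+1}]$ of stage $\ell$, let $\Delta_j$ and $b_j$ be the increments of $t_\ell$ and of $B^\ell_{t_\ell}$. For the last step of a stage we set $\Delta_j=0$ and $b_j=0$ instead. We fix grids $\mathbb T_n\uparrow\mathbb T$ such that

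$$\sum_j(u_{j+1}-u_j+\Delta_j)^{3/2}\to0.\tag{7}$$

To obtain them, first choose the last interior point of each stage and then refine before it.

Write $M_j=M_{u_j}$ and $x_j=M_{j+1}-M_j$. With $\ell$ the stage of step $j$, the *value* of the policy on $\mathbb T_n$ is

$$v_n=H(M_0)+\sum_j\Big[H(x_j)+\beta\langle b_j,x_j\rangle-\frac{\beta^2m_\ell\Delta_j}2\sum_{i\in I_\ell}(1-M_{j,i}^2)\Big].$$

Let $|\cdot|_\ell$ be the Euclidean norm on $I_\ell$. The martingale property gives

$$\mathbb Ev_n=\mathbb EH(\sigma)+\sum_j\mathbb E\Big[\beta\langle b_j,\sigma\rangle-\frac{\beta^2m_\ell\Delta_j}2|\sigma-M_j|_\ell^2\Big].\tag{8}$$

A sequence of policies is *decorrelated* if $\mathbb E\|\mathrm{Cov}(\sigma\mid\mathcal F_u)\|_F^2=o(N^2)$ for each $u\in\mathbb T$. It is *optimal* if $\liminf_n\liminf_N\mathbb Ev_n/N\ge\mathcal P$.

Every measure $\nu=\nu_J$ defines a policy by stochastic localisation [17]. Draw $\sigma$ from $\nu$. In stage $\ell$, observe $Y_t^\ell=\beta m_\ell t\,\vec\sigma_\ell+(\text{independent Brownian motion})$ for $t\le t_\ell(u)$. Let $B^\ell$ be the innovation process, that is, $Y^\ell$ minus the integral of its conditional drift. This is the *plain* policy of $\nu$, and we mark its ingredients by a bar.

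The *pinned* policy uses the same $\sigma$ and $Y$. In addition, it reveals at time zero the spins at $r$ independent uniform sites, with $r$ uniform in $\{0,\dots,\lfloor\sqrt N\rfloor\}$.

**Lemma 4.** *(i) Every policy satisfies $\mathbb Ev_n\le\mathbb EF$.*

*(ii) The plain and pinned policies of $\nu$ satisfy $\mathbb Ev_n\ge\mathbb E\mathcal V(\nu)-o_n(1)N-K\sqrt N$, uniformly in $N$ and $\nu$.*

*(iii) Pinned policies are decorrelated, and $\mathbb E|B^\ell_t-\bar B^\ell_t|^2\le2t\sqrt N$.*

*Proof.* (i) For fixed $s\in\{\pm1\}^{I_\ell}$, take the product over the steps of stage $\ell$,
$$\Lambda(s)=\prod_j\exp\big(\beta m_\ell\langle b_j,s-M_j\rangle-\tfrac12\beta^2m_\ell^2\Delta_j|s-M_j|_\ell^2\big).$$
It has conditional mean one given $\mathcal F_{q_{\ell-1}}$. If $\nu$ is the law of $\sigma$ given $J$, then
$$\mathbb E[\nu(\vec\sigma_\ell\mid\vec\sigma_{<\ell})\Lambda(\vec\sigma_\ell)]\le\sum_s\mathbb E[\nu(s\mid\vec\sigma_{<\ell})\Lambda(s)]=1.$$
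By Jensen's inequality, $\mathbb E\log\Lambda(\vec\sigma_\ell)\le\mathbb ES_\nu(\vec\sigma_\ell\mid\vec\sigma_{<\ell})$. Now use (8) and (1).

(ii) Let $e(t)$ be the mean square error in estimating $\vec\sigma_\ell$ at observation time $t$. It is non-increasing. Estimating by the signs of $Y_t^\ell$ shows that $e(t)\le4Ne^{-\beta^2m_\ell^2t/2}$.

The definition of the innovation gives $\mathbb E\langle B^\ell_t,\sigma\rangle=\beta m_\ell\int_0^te$. So stage $\ell$ contributes at least $\frac12\beta^2m_\ell\int_0^\infty e-o_n(1)N$ to (8). The I-MMSE formula [18] states that
$$\tfrac12\beta^2m_\ell^2\int_0^\infty e=S(\vec\sigma_\ell\mid\mathcal F_{q_{\ell-1}}).$$
For the plain policy the right side is $\mathbb ES_\nu(\vec\sigma_\ell\mid\vec\sigma_{<\ell})$. Pinning lowers it by at most $\sqrt N$.

(iii) Subtracting the I-MMSE formulae of the two policies gives $\frac12\beta^2m_\ell^2\int\mathbb E|M-\bar M|_\ell^2\,dt\le\sqrt N$. The bound on $B^\ell-\bar B^\ell$ follows by Cauchy-Schwarz.

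Decorrelation is the pinning lemma [19]. Given $\bar{\mathcal F}_u$ and $r$ pinned spins, the entropy of a uniformly chosen spin is at most $\log2$. Its decrease from $r$ to $r+1$ is the average conditional mutual information of two spins. Averaged over $r$, this information is at most $N^{-1/2}$. Pinsker's inequality completes the proof. ∎

## 5. Upper Bounds

**Proposition 5.** *Consider decorrelated sequences of policies.*

*(i) For every $n$, $\limsup_N\mathbb Ev_n/N\le\mathcal P$.*

*(ii) For an optimal sequence, $|M_u|^2/N\to u$ in probability for every $u\in\mathbb T$.*

*(iii) If two optimal sequences share their filtration and their Brownian motions, then $\mathbb E|\sigma^1-\sigma^2|^2=o(N)$.*

We treat $d=1$ or $d=2$ policies together, labelled by $r$. Thus $M_{u,i}\in[-1,1]^d$. Let $R_u=N^{-1}\sum_iM_{u,i}M_{u,i}^{\sf T}$.

Pass to a subsequence along which $((R_u)_{u\in\mathbb T},(v^r_n/N)_{r,n})$ converges in law. The expectations of $v_n^r/N$ also converge, since these variables are bounded in $L^2$. Fix a point $(Q,w)$ in the support of the limit law, and write $Q_j=Q_{u_j}$.

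We have $\mathbb E[x^r_jx_j^{r\sf T}\mid\mathcal F_{u_j}]\preceq\mathrm{Cov}(\sigma^r\mid\mathcal F_{u_j})$. So for every $\mathcal F_{u_j}$-measurable vector $h$ with bounded entries,

$$\langle h,x_j^r\rangle=o(N)\quad\text{in probability}.\tag{9}$$

In particular, $R_{u_{j+1}}-R_{u_j}$ is asymptotically the normalised Gram matrix of $x_j$. Hence $Q$ has positive semidefinite increments.

We write $A\lesssim A'$ if for every $\eta>0$ there is $\delta>0$ such that
$$\mathbb P\big(A>A'+\eta N,\ \max_j\|R_{u_j}-Q_j\|<\delta\big)\to0 .$$
Such inequalities can be added. Every neighbourhood of $(Q,w)$ has probability bounded away from zero for large $N$. Therefore $\sum_rv_n^r\lesssim cN$ implies $\sum_rw^r_n\le c$.

### One step

A *test function* is a Lipschitz function $\psi$ on $\mathbb R^d$ such that $\psi(y)-\sum_r|y_r|$ is bounded. Its transform $\psi^*(\alpha)=\inf_y\{\psi(y)-\alpha\cdot y\}$ is bounded, concave and upper semicontinuous on $[-1,1]^d$, hence continuous.

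In stage $\ell$, call the sites of the clusters $k\ge\ell$ *live*. For test functions $(\psi^k)_{k\ge\ell}$, put $\psi^*[M]=\sum_{k\ge\ell}\sum_{i\in I_k}(\psi^k)^*(M_i)$. For a step $j$ of this stage, let $b\sim\mathcal N(0,\Delta_j)$ if $k=\ell$, and $b=0$ otherwise. Define

$$\begin{aligned}
d=1:&\quad\mathcal S_j\psi^k(y)=\mathbb E\,(\mathcal C_{[Q_j,Q_{j+1}]}\psi^k)(y+\beta b),&&\theta_j=\tfrac{\beta^2}2\textstyle\int_{Q_j}^{Q_{j+1}}\zeta(u)(1-u)\,du,\\
d=2:&\quad\mathcal S_j\psi^k(y)=\mathbb E\,\psi^k\big(y+\beta z+\beta b(1,1)\big),&&\theta_j=0,
\end{aligned}$$

where $z\sim\mathcal N(0,Q_{j+1}-Q_j)$. We add an initial step $j=-1$, with $M_{-1}=0$, $Q_{-1}=0$, $\Delta_{-1}=0$ and $b_{-1}=0$.

**Lemma 6.** *For $j\ge0$,*
$$\sum_r\big[H(x^r_j)+\beta\langle b_j,x_j^r\rangle\big]+\psi^*[M_{j+1}]\lesssim(\mathcal S_j\psi)^*[M_j]+N\theta_j .$$
*For $j=-1$ the same holds with $\sum_k|I_k|\,\mathcal S_{-1}\psi^k(0)$ as the first term on the right.*

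The proof combines Guerra's bound with the idea that nearly orthogonal increments give uniform concentration. That idea is due to Subag and was developed in [20,21].

*Proof. Discretisation.* Fix $\eta>0$. By Dini's theorem there is $K_0$ such that the infimum defining $(\mathcal S_j\psi^k)^*$ is always attained, to within $\eta$, at some $|y|\le K_0$.

For small $\delta$, replace $x_j$ by $x=(1-\delta)x_j$. Replace $M_j$ by the point $\alpha\in(\delta\mathbb Z)^{dN}$ nearest to $(1-\delta)M_j$. Both $\alpha$ and $\alpha+x$ lie in the cube. With probability tending to one, each side of the claim changes by at most $\eta N$.

Let $\gamma=\frac{\beta^2}2\int_{Q_j}^{Q_{j+1}}\zeta$ if $d=1$, and $\gamma=0$ if $d=2$. At live sites, choose near-minimisers $y_i$ for $\alpha_i$ as above, and put $h_i=y_i+2\gamma\alpha_i$. Elsewhere put $h_i=0$. Define
$$\Psi_\alpha(x)=\sum_r[H(x^r)+\beta\langle b_j,x^r\rangle]+\langle h,x\rangle+\psi^*[\alpha+x].$$
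Let $A_\alpha$ be the set of $x$ supported on live sites, with $\alpha+x$ in the cube and with normalised Gram matrix within $K\delta$ of $Q_{j+1}-Q_j$.

When $R$ is $\delta$-close to $Q$, (9) shows that $x\in A_\alpha$ and that $\langle h,x\rangle$ is negligible, outside an event of vanishing probability. For $d=1$ we then also have $\sum_{\rm live}(1-\alpha_i^2)=N(1-Q_j+O(\delta))$. We consider only lattice points $\alpha$ with this property.

*A fixed lattice point.* We claim that, for $\delta$ small,

$$\mathbb E\sup_{A_\alpha}\Psi_\alpha\le U_\alpha:=(\mathcal S_j\psi)^*[\alpha]+N\theta_j+2\eta N.\tag{10}$$

At cost $o_\delta(1)N$, replace $A_\alpha$ by a subset $A$ that is $\delta$-dense in the maximum norm and has $\log|A|\le KN\log(1/\delta)$. For any function $G$ on $A$ and any $\lambda\ge1$, Guerra's interpolation [3] at inverse temperature $\lambda$ gives
$$\mathbb E_J\max_A\Big[\sum_rH(x^r)+G(x)\Big]\le\mathcal E\max_A\big[\beta\langle z,x\rangle+G(x)\big]-N\vartheta+\frac{\log|A|}\lambda+K\lambda\delta^2N,$$
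where $z$, $\mathcal E$ and $\vartheta$ are as follows.

- For $d=1$, $z$ is the increment of an $N$-dimensional Brownian motion over $[Q_j,Q_{j+1}]$. The operation $\mathcal E$ is the nested average $\zeta^{-1}\log\mathbb Ee^{\zeta(\cdot)}$ over its pieces, and $\vartheta=\frac{\beta^2}2\int_{Q_j}^{Q_{j+1}}\zeta(u)(u-Q_j)\,du$.
- For $d=2$ we use the replica symmetric interpolation. The $z_i$ are independent $\mathcal N(0,Q_{j+1}-Q_j)$, $\mathcal E$ is the expectation, and $\vartheta=0$.

No product structure of $A$ or $G$ is needed here. The derivative along the interpolation equals $-N\vartheta$, minus averages of squares, plus $\lambda\beta^2N/4$ times the mean squared deviation of the Gram matrix from $Q_{j+1}-Q_j$.

Take $\lambda=1/\delta$. Use $y\cdot x_i+\psi^*(\alpha_i+x_i)\le\psi(y)-\alpha_i\cdot y$, with $y$ the total field at site $i$. The right side then splits over sites. Shifting the Gaussian variables removes the term $-\beta\alpha_i\cdot z_i$. After averaging over $b_j$, a live site contributes
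$$\mathcal S_j\psi^k(y_i)-\alpha_i\cdot y_i+\gamma(1-|\alpha_i|^2).$$
For $d=1$ we have $\gamma(1-Q_j)-\vartheta=\theta_j$, and for $d=2$ all three terms vanish. This proves (10).

For $j=-1$ we take $\alpha=y=0$. Gaussian concentration of the supremum then finishes the proof of that case.

*All lattice points at once.* Let $j\ge0$ and fix $p,\kappa>0$. Call a joint law $\pi$ of $(x,b_j)$ admissible if:

- $x\in A_\alpha$ almost surely;
- the marginal of $b_j$ has density at most $1/p$ with respect to its Gaussian law;
- $\|\sum_r\pi(x^rx^{r\sf T})\|_F\le\kappa N$.

Let $Z_\alpha(J)$ be the supremum of $\pi(\Psi_\alpha)$ over admissible $\pi$. The variance of $\sup\Psi_\alpha$ over $b_j$ is $O(N)$. So (10) and Cauchy-Schwarz give $\mathbb EZ_\alpha\le U_\alpha+K\sqrt{N/p}$.

Moreover, $Z_\alpha$ is a supremum of affine functions of $J$, each of variance at most $\beta^2\kappa^2N/2$. Hence
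$$\mathbb P(Z_\alpha>\mathbb EZ_\alpha+\eta N)\le e^{-\eta^2N/(\beta\kappa)^2}.$$
There are at most $(3/\delta)^{dN}$ lattice points. For small $\kappa$, with probability tending to one, we therefore have $Z_\alpha\le U_\alpha+2\eta N$ for all of them.

Return to the policy, and let $E$ be the event that $x\in A_\alpha$ and $\Psi_\alpha(x)>U_\alpha+2\eta N$. By decorrelation, $\|\sum_r\mathbb E[x^rx^{r\sf T}\mid\mathcal F_{u_j}]\|_F\le p\kappa N$ with probability tending to one. If also $\mathbb P(E\mid\mathcal F_{u_j})\ge p$, then the law of $(x,b_j)$ given $\mathcal F_{u_j}$ and $E$ is admissible. This forces $Z_\alpha>U_\alpha+2\eta N$. Thus $\limsup\mathbb P(E)\le p$, and $p$ was arbitrary. ∎

We need two elementary inequalities. The first is

$$\big(\mathbb E\psi(\cdot+\beta\sqrt tZ)\big)^*(\alpha)-\tfrac12\beta^2mt(1-\alpha^2)\le(\mathcal C_{m,t}\psi)^*(\alpha).\tag{11}$$

To prove it, shift $Z$ by $\beta m\sqrt t\,\alpha$ in the definition of $\mathcal C_{m,t}$ and apply Jensen's inequality.

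The second concerns a test function $\psi$ with bounded Hessian and a quadratic polynomial $P$:

$$\psi^*+\lambda P\le\big(\psi+\lambda P(\nabla\psi)\big)^*+K\lambda^2.\tag{12}$$

Indeed, one gradient step from $y$ shows that $\psi^*(\alpha)\le\psi(y)-\alpha\cdot y-c|\alpha-\nabla\psi(y)|^2$. Also $|P(\alpha)-P(\nabla\psi(y))|\le K|\alpha-\nabla\psi(y)|$. Completing the square gives (12).

### One policy

*Proof of Proposition 5(i) and (ii).* Take $d=1$. Suppose that test functions $\psi_j^k$ are given for $u_j\le q_k$ and for $j=-1$. Suppose that the last one is at least $|y|$, and that
$$\psi^k_j\ge\mathcal C_{m_k,\Delta_j^k}\,\mathcal C_{[Q_j,Q_{j+1}]}\psi^k_{j+1}.$$
Here $\Delta^k_j=\Delta_j$ in stage $k$, and $\Delta^k_j=0$ before it. Summing Lemma 6 and (11) over the steps, and using $Q_1=1$ at the final time $u=1$, we obtain

$$w_n\le\sum_k\epsilon_k\psi^k_{-1}(0)+\frac{\beta^2}2\int_0^1\zeta(u)(1-u)\,du.\tag{13}$$

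Minkowski's integral inequality gives

$$\mathcal C_{m',t'}\mathcal C_{m,t}\le\mathcal C_{m,t}\mathcal C_{m',t'}\qquad(m\le m').\tag{14}$$

Next apply Minkowski's inequality, or its reverse, to the two exponentials in $2\cosh$. For $t>0$, this shows that $\mathcal C_{m,t}\varphi_k-\varphi_k$ has everywhere the sign of $m_k-m$. These two facts allow the choice $\psi^k_j=\phi_k(Q_j,\cdot)$. Thus $w_n\le\mathcal P$ on the support, which proves (i).

For an optimal sequence it follows that $w_n\to\mathcal P$ in probability under the limit law. Hence $\limsup_nw_n=\mathcal P$ almost surely. We show that this is impossible unless $Q_u=u$ for all $u\in\mathbb T$.

Otherwise, by monotonicity of $Q$, some stage has an interior point $u_*\in\mathbb T$ with $a:=Q_{u_*}\ne u_*$. Let $\ell$ be the first such stage, so that $a\ge q_{\ell-1}$. Put $t=t_\ell(u_*)$. We keep $\psi^k_j=\phi_k(Q_j,\cdot)$ from $u_*$ onwards, and use the recursion with equality before $u_*$.

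If $a>q_\ell$, then (14) gives
$$\psi_{-1}^\ell\le\mathcal C_{[0,q_\ell]}\mathcal C_{m_\ell,t}\mathcal C_{[q_\ell,a]}\varphi_\ell<\phi_\ell(0,\cdot).$$
So (13) is below $\mathcal P$ by an amount independent of $n$.

If $a\le q_\ell$, add $\lambda(|M_{u_*}|^2-Na)$ to $v_n$. This term is negligible for $\lesssim$. By (12), at cost $K\lambda^2N$, it replaces $\phi_k(a,\cdot)$ by $\chi_k=\phi_k(a,\cdot)+\lambda\phi_k'(a,\cdot)^2$ for $k\ge\ell$. It also adds the constant $\lambda(\sum_{k<\ell}|I_k|-Na)$.

We then have $\psi^k_{-1}=\mathcal C_{[0,a]}\chi_k$ for $k>\ell$, and $\psi^\ell_{-1}\le\mathcal C_{[0,a]}\mathcal C_{m_\ell,t}\chi_\ell$ by (14). At $y=0$ and $\lambda=0$, these expressions equal $\phi_k(0,0)$ and $\phi_\ell(0,0)$. Their $\lambda$-derivatives there are $\Gamma_k(a)$ and $\Gamma_\ell(a+t)$. Hence, uniformly in large $n$,
$$w_n\le\mathcal P+\lambda\Theta_\ell(a,t)+o(\lambda).$$
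By (4), $u_*$ is the only zero of $\Theta_\ell(\cdot,t)$ in $[q_{\ell-1},q_\ell]$. A small $\lambda$ of the appropriate sign gives $\limsup_nw_n<\mathcal P$. ∎

### Two policies

We now place a Lagrange multiplier on the distance between the two policies, as is done in bounds for coupled replicas [4,22]. The difference is that our two copies are coupled through their innovations.

*Proof of Proposition 5(iii).* Take $d=2$. By the preceding proof, almost surely the diagonal entries of $Q_u$ equal $u$ and $\limsup_n(w^1_n+w_n^2)=2\mathcal P$. Fix such a support point.

The function $\rho_u=Q_u^{11}+Q_u^{22}-2Q_u^{12}$ is non-decreasing and 4-Lipschitz, so it extends to $[0,1]$. We must show that it vanishes. Suppose not, and let $\ell$ be the first stage in which it is not identically zero.

Let $(W^1,W^2)$ be a Gaussian martingale with covariance $Q_u$. Drive two copies of (5) by $(W^1,B)$ and $(W^2,B)$. They agree up to time $q_{\ell-1}$. For $u$ in stage $\ell$, put
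$$D_u=\sum_{k\ge\ell}\epsilon_k\mathbb E(s^{k,1}_u-s_u^{k,2})^2 .$$
With $C^r=\phi_k''(u,\xi_u^{k,r})$, we have
$$dD_u=\beta^2\sum_{k\ge\ell}\epsilon_k\big(\mathbb E(C^1-C^2)^2\,d\tau_k+\mathbb E[C^1C^2]\,d\rho_u\big).$$

Restrict to a compact interval $[q_{\ell-1},u']$ in the stage. By Cauchy-Schwarz and (4), the coefficient of $d\rho_u$ is at most some $\kappa_0<1$. Since $\mathbb E(W^1_u-W^2_u)^2=\rho_u$, the inequalities of Gronwall and Doob give $\mathbb E(C^1-C^2)^2\le K\rho_u$. Thus
$$D_u\le\kappa_0\rho_u+K\int_{q_{\ell-1}}^u\rho .$$
If $D=\rho$ throughout the stage, Gronwall's inequality would give $\rho=0$ there. By continuity, there is therefore an interior point $u_*\in\mathbb T$ with $D_{u_*}\ne\rho_{u_*}$.

For $k\ge\ell$ and $u\le u_*$, define on $\mathbb R^2$
$$f^k_u(y)=\mathbb E\big[(s^{k,1}_{u_*}-s^{k,2}_{u_*})^2\,\big|\,(\xi_u^{k,1},\xi_u^{k,2})=y\big].$$
Its first two derivatives are bounded, because (5) has additive noise and a drift with bounded derivatives. For $|\lambda|\le1$ we use the test functions
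$$\psi_j^k(y)=\phi_k(u_j,y_1)+\phi_k(u_j,y_2)+\lambda f^k_{u_j}(y).$$
The last term is omitted for $k<\ell$ and in the steps after $u_*$.

We add to $v_n^1+v^2_n$ two kinds of terms, both negligible for $\lesssim$. The first is
$$\lambda\Big(\sum_{\rm live}(M^1_{u_*,i}-M^2_{u_*,i})^2-N\rho_{u_*}\Big).$$
The frozen sites can be left out because $\rho_{q_{\ell-1}}=0$. By (12), this term introduces $\lambda f^k_{u_*}$ at time $u_*$, at cost $K\lambda^2N$. The second, added at each step $j\ge0$, is
$$\tfrac12\beta^2\zeta(u_j)(u_{j+1}-u_j)\Big(\sum_{\rm live}(|M_{j,i}|^2-2)+2N(1-u_j)\Big).$$

Put $e=u_{j+1}-u_j+\Delta^k_j$. Together with the last term of $v^1_n+v_n^2$, a live site of cluster $k$ now carries $\frac12\beta^2\zeta(u_j)e\,(|M_{j,i}|^2-2)$. We absorb this by (12) and use

$$\mathcal S_j\psi^k_{j+1}+\tfrac12\beta^2\zeta(u_j)e\,\big(|\nabla\mathcal S_j\psi^k_{j+1}|^2-2\big)\le\psi^k_j+K\lambda^2e+Ke^{3/2}.\tag{15}$$

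To check (15), compare powers of $\lambda$.

- At order zero, it is the Taylor expansion of $\phi_k(u_j,\cdot)=\mathcal C_{\zeta(u_j),e}\,\phi_k(u_{j+1},\cdot)$ in each coordinate.
- At order one, it is the Markov property of (5), which gives
$$f^k_{u_j}=\mathcal S_jf^k_{u_{j+1}}+\beta^2\zeta(u_j)e\sum_r\phi_k'(u_j,y_r)\,\partial_rf^k_{u_{j+1}}+O(e^{3/2}).$$
- The term of order two is $O(\lambda^2e)$. It occurs only for $k\ge\ell$ and before $u_*$, where the $e$'s sum to $\tau_k(u_*)$.

The constants do not depend on $n$ or $\lambda$. The initial step is trivial, since $Q_0=0$. Summing Lemma 6 over the steps and using (7), we obtain
$$w_n^1+w_n^2\le2\mathcal P+\lambda(D_{u_*}-\rho_{u_*})+K\lambda^2+o_n(1).$$
For a suitable $\lambda$ this contradicts $\limsup_n(w_n^1+w_n^2)=2\mathcal P$. Thus $\rho_1=0$ almost surely, which is (iii). ∎

## 6. Message Passing

We realise the process (5) with Montanari's incremental message passing [15,16]. The Brownian motions $B^\ell$ enter as side information.

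Enlarge the filtration by an independent standard Gaussian vector $z_0$ at time zero. At time $q_\ell$, add independent uniform variables indexed by $I_\ell$.

**Lemma 7.** *There are maps $\mathcal A_p(J,B,z_0)\in[-1,1]^N$, $p\ge1$, with the complexity stated in Theorem 1(d). Each depends on finitely many increments of $B$. For $\|J\|\le3$ it is Lipschitz in these increments, uniformly in $N$. Rounding the coordinates of $\mathcal A_p$ independently and without bias gives a decorrelated sequence of policies $\hat\sigma_p$. Their values $\hat v_{n,p}$ satisfy*
$$\liminf_n\liminf_p\liminf_N\mathbb E\hat v_{n,p}/N\ge\mathcal P,$$
*and $\lim_p\limsup_N\mathbb E|\hat\sigma_p-\mathcal A_p|^2/N=0$.*

*Proof.* Divide each stage into $2^p$ equal steps. In (5), choose the label $k$ at random with probabilities $\epsilon_k$, and write $s=s^k$. Let $z_j$ be the normalised increment of $W$ in step $j$. Let $b_j$ be the increment of $B_{t_k}$, again set to zero in the last step of a stage.

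These variables generate the noise as $p\to\infty$. So there are $[-1,1]$-valued functions $s_p$ of $k$ and of the $(z_j,b_j)$ with $u_{j+1}\le q_k$, odd and Lipschitz in the latter, such that $\mathbb E(s_p-s)^2\to0$.

Write the martingale difference decomposition as $s_p=\sum_jc_jf_j$, with $\mathbb Ef_j^2=1$. An arbitrarily small change of $s_p$ makes every $c_j$ positive. The $f_j$ are orthonormal, and $f_j$ is a Lipschitz function of the variables up to step $j$.

Apply these functions coordinatewise, using the true cluster labels and the increments of the $B^\ell$, and iterate
$$z_{j+1}=Jf_j-\sum_{i=1}^j\mathbb E[\partial_{z_i}f_j]\,f_{i-1},\qquad\mathcal A_p=\sum_jc_jf_j .$$

State evolution [23; 16, Proposition 3.1] states that empirical averages of pseudo-Lipschitz functions of the coordinates converge in probability. In the limit, $z_1,z_2,\dots$ are centred Gaussians independent of $(k,b,z_0)$, with $\mathbb Ez_{i+1}z_{j+1}=\mathbb Ef_if_j$. By induction this covariance is $\delta_{ij}$, so the limit is the single-site law from which we started.

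Gaussian integration by parts now gives $\langle f_i,Jf_j\rangle/N\to\mathbb E[f_iz_{j+1}]+\mathbb E[f_jz_{i+1}]$. Hence
$$H(\mathcal A_p)/N\to\beta\sum_jc_j\mathbb E[s_pz_{j+1}].$$
The martingale increments of $s$ have variances $u_{j+1}-u_j$. Therefore
$$\sum_j\big(c_j-\sqrt{u_{j+1}-u_j}\big)^2\le\mathbb E(s_p-s)^2.$$
Consecutive steps have equal length, with at most $L$ exceptions. By the inequalities of Bessel and Cauchy-Schwarz, the limiting energy thus tends to $\beta\mathbb E[sW_1]$ as $p\to\infty$. The rounding error per site converges to $\mathbb E(1-s_p^2)$, which tends to zero.

For large $p$ the present grid contains $\mathbb T_n$. In (8), replacing $M_j$ by any $\mathcal F_{u_j}$-measurable vector can only lower the value. We use the partial sum of $\mathcal A_p$ up to time $u_j$. All terms divided by $N$ are uniformly integrable. So as $N\to\infty$ and then $p\to\infty$, this lower bound for $\mathbb E\hat v_{n,p}/N$ tends to
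$$\beta\mathbb E[sW_1]+\sum_k\epsilon_k\sum_{j\text{ in stage }k}\Big(\beta\mathbb E[s^kb_j]-\tfrac12\beta^2m_k\Delta_je_k(u_j)\Big),$$
where the steps are those of $\mathbb T_n$. By (6), this tends to $\mathcal P$ as $n\to\infty$.

The coordinates in $I_\ell$ are fixed by time $q_\ell$, so $\hat\sigma_p$ is a policy. The Lipschitz property is immediate from the iteration. For $\|J\|\le3$, the Gaussian Poincaré inequality gives $\mathrm{Cov}(\mathcal A_p\mid\mathcal F_u)\preceq K_pI$. Rounding adds a bounded diagonal matrix on the live sites. This proves decorrelation. ∎

*Proof of Theorem 1.* Lemmas 4(i) and 7 give $\liminf\mathbb EF/N\ge\mathcal P$. Lemma 4 and Proposition 5(i), applied to the pinned policy of $\mu$, give $\limsup\mathbb EF/N\le\mathcal P$.

Now let $\nu=\nu_{N,J}$ be any measures with $\mathbb E\,\mathrm{KL}(\nu\|\mu)=o(N)$. By (1) and Lemma 4, their pinned policies are optimal and decorrelated. Run $\mathcal A_p$ on the Brownian motions of these policies. Then
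$$\lim_p\limsup_N\mathbb E|\sigma-\hat\sigma_p|^2/N=0.$$
Otherwise we could let $p\to\infty$, with $N$ growing sufficiently fast, and obtain a second optimal decorrelated sequence at positive distance from the first. This would contradict Proposition 5(iii).

By Lemma 4(iii) and the Lipschitz property, we may replace $B$ by the plain innovations $\bar B$. Thus

$$\lim_{p\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E|\sigma-\mathcal A_p(J,\bar B,z_0)|^2=0.\tag{16}$$

(d) Take $\nu=\mu$. The $\bar B^\ell$ are independent Brownian motions, independent of $J$. So it suffices to run $\mathcal A_p$ on fresh Gaussian input and output the signs of its coordinates. Taking signs at most doubles the distance to $\sigma$.

(a) By (16) and the covariance bound for $\mathcal A_p$, the plain policy of $\mu$ is itself decorrelated. It is optimal by Lemma 4(ii). Proposition 5(ii) gives $|\bar M_{q_\ell}|^2/N\to q_\ell$. Given $\bar{\mathcal F}_{q_\ell}$, the law of $\sigma$ is $\mu^\ell$. Decorrelation therefore gives $\langle\sigma,\sigma'\rangle=|\bar M_{q_\ell}|^2+o(N)$ in probability.

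(b) If the claim fails, then along a subsequence we can measurably choose $\nu^\ell$, depending on $(J,\vec\sigma_{\le\ell})$, with $\mathrm{KL}(\nu^\ell\|\mu^\ell)=o(N)$ uniformly and $\mathbb E\,d_W(\nu^\ell,\mu^\ell)\ge\eta>0$. Define $\nu$ by drawing $\vec\sigma_{\le\ell}$ from $\mu$ and the remaining spins from $\nu^\ell$. Then (16) holds for both $\nu$ and $\mu$.

The joint law of $(J,\vec\sigma_{\le\ell},\bar B,z_0)$ is the same in the two cases. Indeed, the first $\ell$ innovations depend only on the common marginal, and the later ones are independent of the past. So $\nu^\ell$ and $\mu^\ell$ are both close to the same conditional law of $\mathcal A_p$. This is a contradiction.

(c) For every $\nu$ we have $|\mathcal V_J(\nu)-\mathcal V_{J'}(\nu)|\le\frac\beta2N\|J-J'\|$. By (1), $\mathrm{KL}(\mu_{J'}\|\mu_J)\le\beta N\|J-J'\|$. Now apply (b) with $\ell=0$. ∎

## 7. Stability

We need a uniform version of Lopatto's crossing property. In the next lemma $\phi$, $X$ and $\Gamma$ refer to the fast cluster $k=L$. They are the usual Parisi quantities associated with $\zeta$.

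**Lemma 8.** *Given $\beta>0$ and $U\ge1$, there is $c>0$ such that, for every step function $\zeta$ as in section 3 and every $u\in(0,U)$ at which $\zeta$ does not jump,*
$$|\Gamma''(u)|\le c\quad\Longrightarrow\quad\Gamma'''(u)\ge c .$$

*Proof.* The results of [6] apply on $[0,U]$ after a rescaling of time and of $\beta$. Let $m=\zeta(u)$ and $C=\phi''$. Itô's formula gives
$$\Gamma''=\beta^4\mathbb E[\phi'''^2-2mC^3],\qquad\Gamma'''=\beta^6\mathbb E[\phi''''^2-12mC\phi'''^2+6m^2C^4].$$

Write the density of $X_u$ as $e^{m\phi-V}$, and define functions of $y$ by
$$z=-\frac{\phi'''}{2C},\qquad\Phi=2z^2-mC,\qquad\mathcal K=(V'+z-m\phi')^2-V''+z^2+mC .$$
Let a tilde denote averages over $X_u$ reweighted by $C^2$. Put $f=\tilde{\mathbb E}\Phi=\Gamma''/(2\beta^2\Gamma')$. We use two results of [6]. Propositions 3.1 and 4.1 there state that, for $y\ge0$,
$$z\ge0,\qquad0\le z'-mC\le1,\qquad V''\ge(\beta^2u)^{-1},\qquad V'''\le0 .$$
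Identity (1.15) there, whose second covariance is shown to be non-negative, gives
$$\beta^{-2}\,df/du\ge f\,\tilde{\mathbb E}[z'-mC]+\tfrac12\widetilde{\mathrm{Cov}}(\Phi,\mathcal K).$$

On $y\ge0$ we have $\Phi'=z(4z'+2mC)\ge0$ and $(z^2+mC)'=2z(z'-mC)\ge0$. The odd function $V'+z-m\phi'$ has derivative at least $(\beta^2u)^{-1}$. Hence $\Phi$ and $\mathcal K-y^2/(\beta^2u)^2$ are both non-decreasing in $|y|$, and

$$\frac{\Gamma'''}{2\beta^4\Gamma'}\ge\beta^{-2}\frac{df}{du}\ge-|f|+\frac{\widetilde{\mathrm{Cov}}(\Phi,X_u^2)}{2\beta^4u^2}.\tag{17}$$

Suppose the lemma fails. Then there is a sequence $(\zeta_n,u_n)$ with $\Gamma''\to0$ and $\limsup\Gamma'''\le0$. Pass to a subsequence along which $\zeta_n$ converges in $L^1$, $u_n\to u$ and $\zeta_n(u_n)\to m$. The derivatives of $\phi$ and the diffusions converge uniformly, and the limiting $C$ is positive [6, Proposition 2.1 and Lemma 2.3].

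*The case $u>0$.* The limiting $X_u$ has full support. Also $\phi'''\not\equiv0$, since $\phi'$ is bounded and strictly increasing. So $\Gamma''\to0$ forces $m>0$. The limiting $\Phi$ is then negative at zero, has mean zero and is non-decreasing in $|y|$. Its covariance with $X_u^2$ is strictly positive, which contradicts (17).

*The case $u=0$.* Since $\phi'''(0,0)=0$, we must have $m=0$. Hence $\Gamma'''\to\beta^6\phi''''(0,0)^2$, and it suffices to show that $-\phi'''(0,y)\ge c'y$ on $(0,1]$, uniformly in $\zeta$.

Start $X$ from $y$. The process $\phi'''(u,X_u)\exp(3\beta^2\int_0^u\zeta C)$ is a bounded martingale. Stopping it when $X$ hits zero gives
$$-\phi'''(0,y)\ge\mathbb E\big[2\tanh X_1\operatorname{sech}^2X_1;\ X>0\text{ on }[0,1]\big].$$
By reflection, with probability at least a constant times $y$, the path $y+\beta W$ stays positive and ends in $[1,2]$. The drift of $X$ lies in $[0,\beta^2]$ on the positive axis. So on this event $X$ stays positive and $X_1\in[1,2+\beta^2]$. This proves the bound. ∎

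*Proof of Theorem 2. Existence of the overlaps.* On the simplex $0\le q_1\le\dots\le q_{L-1}\le1$, consider the continuous map $q\mapsto\hat q$ given by
$$\hat q_\ell=\sum_{k\le\ell}\epsilon_k+\sum_{k>\ell}\epsilon_k\Gamma_k(q_\ell).$$
The same formula gives $\hat q_0=0$ and $\hat q_L=1$. Moreover,

$$\hat q_\ell-\hat q_{\ell-1}=\epsilon_\ell\big(1-\Gamma_\ell(q_{\ell-1})\big)+\sum_{k>\ell}\epsilon_k\big(\Gamma_k(q_\ell)-\Gamma_k(q_{\ell-1})\big)>0.\tag{18}$$

Brouwer's theorem provides a fixed point. It is strictly increasing and satisfies the first condition in (4).

*The stability margin.* For $u\ge0$, define
$$g_L(u)=1-(1-\epsilon)\Gamma'_L(u)-\epsilon_1\sum_{k<L}\Gamma_k'(u)\,\mathbf 1\{u<q_{k-1}\}.$$
Since $\Gamma_k'\le\beta^2$, the second condition in (4) holds if $\inf g_L>\beta^2\epsilon_1$. As $\epsilon_1\to0$ when $L\to\infty$, it is enough to prove that $\liminf_L\inf g_L>0$.

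By (3), we can fix $U=U(\beta)\ge2$ such that $g_L\ge\frac12$ on $[U-1,\infty)$. Let $c$ be the constant of Lemma 8. Below, $K$ depends only on $\beta$.

Between the points $q_\ell$, put $A_L=-g_L'$. Then $A_L=\Gamma_L''+O(\epsilon)$ and $A_L'=\Gamma_L'''+O(\epsilon)$, uniformly in $L$. For $\epsilon<\epsilon_0(\beta)$, Lemma 8 shows that
$$|A_L|\le c/2\quad\Longrightarrow\quad A'_L\ge c/2 .$$
At each $q_\ell$, the jump of $g_L$ has size at most $K\epsilon/L$, and that of $A_L$ at most $K/L$. Also $A_L(0)=O(1/L)$, because $\phi_k'''(0,0)=0$ and $m_1=1/L$.

For $\ell<L$, equation (18) gives
$$\int_{q_{\ell-1}}^{q_\ell}g_L=\epsilon_1\,\mathbb E\operatorname{sech}^2(m_\ell X^\ell_{q_{\ell-1}})\ge\frac\epsilon{KL},$$
where we used $|X_u^\ell|\le\beta^2+\beta|W_u|$ for $u\le1$. An interval $I$ therefore contains at most $1+KL\epsilon^{-1}\int_Ig_L^+$ of the points $q_1,\dots,q_{L-1}$. In words, the levels are sparse wherever the margin is small.

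*The limit of many levels.* These bounds make $g_L$ and $A_L$ uniformly Lipschitz, up to additive errors $O(1/L)$. Every subsequence thus has a further subsequence along which they converge uniformly on $[0,U]$. The limits $g$ and $A$ are Lipschitz, $A(0)=0$, and almost everywhere

$$|g'+A|\le Kg^+,\qquad A'\ge\frac c2-\frac K\epsilon g^+\quad\text{on }\{|A|<c/2\}.\tag{19}$$

Suppose that $\min g\le0$, and let it be attained at $\bar u\le U-1$. Then $g^+(u)=O(|u-\bar u|)$. By (19), $g$ is differentiable at $\bar u$ with derivative $-A(\bar u)$. Thus $A(\bar u)=0$, whether $\bar u$ is interior or zero.

Just to the right of $\bar u$, (19) gives $A'\ge c/4$, and so
$$g'\le-\tfrac c4(u-\bar u)+Kg^+ .$$
Gronwall's inequality gives $g^+=0$ there. Then $g'<0$ there, which contradicts minimality. Every such limit therefore has $\min g>0$, as required. ∎

## 8. Discussion

For the zero-field SK-model and the hierarchies of Theorem 2, the picture of [9] is exact. Two configurations that share the spins up to level $\ell$, and are otherwise independent, have overlap $q_\ell$. The branches of the ultrametric tree are thus labelled by actual spins. The relation between $q_\ell$ and the temperature ratio $m_\ell$ becomes Parisi's function as the slow fraction vanishes. We imposed no zero-entropy condition on the $m_\ell$: a uniform ladder suffices, and the overlaps adjust to it.

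Each level consists of a single state in a strong sense. Applying Theorem 1(b) to restrictions of $\mu^\ell$ shows that any two sets of weight $e^{-o(N)}$ lie within Hamming distance $o(N)$. For the Gibbs measure at $\beta>1$, property (c) fails by [11], and hence so does (b). Yet by Corollary 3 the relative entropy per spin between the two measures can be made arbitrarily small. Section 7 shows the mechanism. The slow spins supply part of the growth of the overlap, and this turns the marginal stability of Parisi's solution into strict stability.

The order of limits matters. For $\beta>1$, $\zeta_\beta$ is not a step function [6]. The proof of Corollary 3 then shows that the cluster formula cannot remain exact when $\epsilon\to0$ at fixed $L$. The number of levels must diverge as the slow fraction vanishes.

Several questions remain open. Our ergodicity is static, and we have not bounded the relaxation times of a nested Glauber dynamics. The sampler is accurate in Wasserstein distance only, and we have no rates in $\epsilon$ or $L$. The clusters were chosen independently of the couplings, so the disorder-dependent selection envisaged in [9] is not treated. Finally, Lemma 8 is specific to the SK-model. For models with a gap in the overlap distribution, we expect that a slow fraction bounded away from zero is needed to remove chaos.

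## References

[1] G. Parisi, J. Phys. A **13**, L115 (1980).

[2] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

[3] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[4] M. Talagrand, Ann. Math. **163**, 221 (2006).

[5] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[6] P. Lopatto, *Full replica symmetry breaking in the Sherrington-Kirkpatrick model*, arXiv:2607.11756 (version of 6 October 2026).

[7] H. Sompolinsky, Phys. Rev. Lett. **47**, 935 (1981).

[8] L. F. Cugliandolo and J. Kurchan, J. Phys. A **27**, 5749 (1994).

[9] A. C. C. Coolen and J. van Mourik, *Cluster derivation of the Parisi scheme for disordered systems*, arXiv:cond-mat/0007313; see also arXiv:cond-mat/0009151.

[10] P. Contucci and E. Mingione, arXiv:1804.00629; P. Contucci, J. Kurchan and E. Mingione, arXiv:1903.01892; F. Camilli, P. Contucci, E. Mingione and D. Tantari, arXiv:2412.00992.

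[11] A. El Alaoui, A. Montanari and M. Sellke, *Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization*, arXiv:2203.05093.

[12] M. Celentano, *Sudakov-Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, Ann. Probab. **52** (2024).

[13] H. Lee, J. S. Sandhu and J. Shi, arXiv:2609.30590; H. Du, B. Huang, S. Mohanty and A. Rajaraman, arXiv:2610.17717.

[14] OpenAI, *A spectral gap throughout the high-temperature Sherrington-Kirkpatrick phase*, preprint, github.com/openai/math (2026).

[15] A. Montanari, *Optimization of the Sherrington-Kirkpatrick Hamiltonian*, Proc. FOCS (2019).

[16] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, arXiv:2001.00904.

[17] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[18] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

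[19] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, Proc. SODA (2012).

[20] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576; W.-K. Chen, D. Panchenko and E. Subag, *The generalized TAP free energy*, arXiv:1812.05066.

[21] B. Huang and M. Sellke, arXiv:2110.07847 and arXiv:2303.12172.

[22] W.-K. Chen, *Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound*, Ann. Probab. **45** (2017).

[23] A. Javanmard and A. Montanari, Inf. Inference **2**, 115 (2013).
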